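# The Price of Counterfactual Coverage: Singly, Doubly, or Triply Exponentially Many Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

An expressive class of causal simulators that fits the observational distribution exactly yields the sharp interval for a counterfactual query. Simulators trained on data fit only approximately. We determine how many independent trajectories are needed to report an interval that has 95% coverage and comes within a small fixed distance of the sharp one. Our setting has $L$ tokens over a fixed vocabulary of at least ten symbols, a known causal diagram with independent exogenous roots, and observational probabilities with a common denominator of $O(L)$ bits. For every fixed bidirected graph, the worst case over directed edges, distributions and queries takes one of three forms. It is $2^{\Theta(L)}$ if the graph has no edges, $2^{2^{\Theta(L)}}$ if it is a disjoint union of cliques with at least one edge, and $2^{2^{2^{\Theta(L)}}}$ otherwise. One procedure attains all three upper bounds. The last case needs only two bidirected edges. It occurs for a point-identified query under a distribution within a constant factor of uniform, and it also occurs well inside the set of compatible distributions, where the doubly exponential case disappears.

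## 1 Introduction

World simulators are asked how a trajectory would have changed under a different action. With unobserved confounding, observations usually determine only a range of answers. Anonymous (2026) call a simulator class *covering* when its range contains the true answer. They construct a graph-constrained Transformer class, CaLM, whose range is the sharp interval once the observational distribution is fitted exactly. They also prove that approximate fits recover this interval in the limit. That result has no rate, and they name the absence of finite-sample guarantees as a limitation.

The same question arises for canonical models, polynomial programs and neural causal models (Zhang et al., 2022; Duarte et al., 2024; Xia et al., 2023). One might expect that enough data to learn the distribution of trajectories is also enough to learn the interval. The following example shows how far this can fail.

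**Example 1.** A buyer has a public profile $X$ and a seller has a public profile $Y$, each with 16 values. A binary decision $B$ depends on both profiles and on both parties' unobserved personas. The buyer's response $A\in\{0,1,2\}$ depends on $X$, $B$ and the buyer's persona. The seller's response $C\in\{0,1\}$ depends on $Y$, $B$ and the seller's persona. The two profiles and two personas are mutually independent. We ask for $P(C_{B=1}=1\mid Y=0)$.

Sec. 4.1 gives a distribution $P^*$ under which each of the 3,072 trajectories has probability above $10^{-7}$. Every model with this diagram that induces $P^*$ answers exactly $1/2$. Yet two models with the same diagram answer $1/4$ and $3/4$, and their excess next-token loss is below $10^{-39000}$ nats. Any interval with 95% coverage, computed from at most $10^{19000}$ draws of $P^*$, contains $[1/4,3/4]$ with probability at least $0.89$. □

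This leads to a general question: how much data does an informative coverage guarantee require, and which feature of the diagram sets the cost? We make the following contributions.

1. We classify the worst-case sample complexity for every fixed bidirected graph, assuming a fixed vocabulary of at least ten symbols and probabilities with a common $O(L)$-bit denominator. It is singly, doubly or triply exponential in $L$, and the bounds match up to the constant in the top exponent (Thm. 6).
2. We give a finite-sample interval that attains the upper bounds, assuming exact global optimization. It converges at rate $n^{-1/2}$ when the confounded sets are disjoint cliques, or when every token sees its full history and the distribution is positive (Prop. 4 and Thm. 7).
3. We show that the triply exponential case survives positivity combined with either point identification or slack in every testable constraint (Thm. 8). For distributions with zeros, it also occurs when training on pairs of games that share personas (Prop. 10).

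## 2 Structural Causal Models and Certified Simulations

A trajectory is an ordered sequence $\mathbf Z=(Z_1,\dots,Z_L)$ of tokens, each with at most $d$ values. Let $m\le d^L$ be the number of possible trajectories. The vocabulary bound $d$ is fixed, and asymptotic constants may depend on it. A causal diagram $\mathcal G$ has directed edges that follow the token order, and bidirected edges. We use the exogenous structure of Xia et al. (2023) and Anonymous (2026).

**Definition 2 (Compatible model).** A structural causal model (SCM) $\mathcal M$ is *compatible* with $\mathcal G$ if it has mutually independent exogenous roots, one for each maximal bidirected clique, and each $Z_j$ is a function of its parents and of the roots of the cliques containing it. An isolated vertex counts as a clique. Private noise can be absorbed into the roots. An observational law is compatible if a compatible SCM induces it. □

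Fixing the roots turns each mechanism into a *response function* from parent values to token values. A query $Q$ is a conjunction of potential-outcome events, possibly conditioned on factual evidence $\mathbf e$. Its value $P^{\mathcal M}(Q)$ is defined when $P^{\mathcal M}(\mathbf e)>0$.

An *instance* consists of a diagram, a query and a compatible law $P^*$ with $P^*(\mathbf e)>0$. Its *sharp interval* $\mathcal I$ is the smallest closed interval containing $P^{\mathcal M}(Q)$ for all compatible $\mathcal M$ that induce $P^*$. We write $\mathcal I^\delta$ for $\mathcal I$ extended by $\delta$ at each end.

### 2.1 Certificates

**Definition 3 (Sample complexity of coverage).** A *certificate* maps $n\ge1$ independent trajectories to an interval $\widehat{\mathcal I}$, possibly using randomness. It is *valid* if, for every compatible $\mathcal M$ with $P^{\mathcal M}(\mathbf e)>0$, data from $\mathcal M$ give $P^{\mathcal M}(Q)\in\widehat{\mathcal I}$ with probability at least $0.95$. It is *$\delta$-sharp* if data from $P^*$ give $\widehat{\mathcal I}\subseteq\mathcal I^\delta$ with probability at least $0.95$. Let $n^*(\delta)$ be the least $n$ for which a valid, $\delta$-sharp certificate exists. □

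Sharpness is required only at $P^*$, so our lower bounds apply even to certificates designed for that law.

The sample size is governed by how well a wrong simulator can fit. With $D_{\rm TV}$ denoting total variation between observational laws, define the *tolerance*

$$\varepsilon^*(\delta)=\inf\{D_{\rm TV}(P^{\mathcal M},P^*):\ \mathcal M\text{ compatible},\ P^{\mathcal M}(Q)\notin\mathcal I^\delta\},$$

and set it to $1$ if no such model exists. For the empirical law $\widehat P_n$, let $\widehat{\mathcal I}_n$ be the smallest closed interval containing

$$\big\{P^{\mathcal M}(Q):\ \mathcal M\text{ compatible},\ D_{\rm TV}(P^{\mathcal M},\widehat P_n)\le\epsilon_n\big\},\qquad \epsilon_n=\sqrt{\frac{m+3}{2n}}. \tag{1}$$

This is the program in Eq. 6 of Anonymous (2026) with an explicit radius. By their Thm. 9, optimizing over CaLM simulators of sufficient capacity gives the same interval.

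**Proposition 4 (Data and tolerance).** *For every instance,*

$$\frac{0.9}{\varepsilon^*(\delta)}\le n^*(\delta)\le\frac{9m}{\varepsilon^*(\delta)^2}.$$

*The interval $\widehat{\mathcal I}_n$ is valid for every $n$ and attains the upper bound.* □

The proof is in App. A.1. It remains to determine how small the tolerance can be.

## 3 The Sample Complexity of Coverage

**Regular distributions.** Some restriction on $P^*$ is necessary, since an action of arbitrarily small probability already makes $n^*$ arbitrarily large. We bound the common denominator of the probabilities. We also consider a stronger condition, which keeps $P^*$ away from every inequality constraint of the diagram.

**Definition 5 (Margin).** A compatible law $P^*$ has *margin* $\rho$ if every trajectory has probability at least $\rho$ and the following holds. Every law within total variation $\rho$ of $P^*$ that satisfies the polynomial equations common to all compatible laws is itself compatible. □

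**The classification.** A diagram has *pattern* $H$ if its bidirected part is the graph $H$ together with isolated vertices. Its directed edges are unrestricted. A graph is a disjoint union of cliques exactly when it has no induced path on three vertices, so the cases below are exhaustive.

**Theorem 6 (Trichotomy).** *Fix $d\ge10$, $0<\delta\le1/20$ and a finite graph $H$. Consider all instances on $L$ tokens with pattern $H$ whose probabilities have a common denominator at most $d^{2L}$. As $L\to\infty$, the largest value of $n^*(\delta)$ is as follows.*

| Pattern $H$ | All such instances | Those with margin $d^{-2L}$ |
|---|---|---|
| No edges | $2^{\Theta(L)}$ | $2^{\Theta(L)}$ |
| Disjoint cliques, at least one edge | $2^{2^{\Theta(L)}}$ | $2^{\Theta(L)}$ |
| Contains an induced path $A\leftrightarrow B\leftrightarrow C$ | $2^{2^{2^{\Theta(L)}}}$ | $2^{2^{2^{\Theta(L)}}}$ |

*The interval $\widehat{\mathcal I}_n$ attains every upper bound.* □

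The proof is in App. A.7. The middle row describes agents whose personas act on separate tokens, as in the chess and driving models of Anonymous (2026). The last row is reached when one token sees two personas that also act separately elsewhere, as in their negotiation and poker models. The table is a worst case over directed edges and makes no claim about those particular benchmarks.

**Upper bounds.** The following bounds are explicit and allow bidirected graphs of any size.

**Theorem 7 (Sufficient fit).** *Let $0<\delta\le1/2$, and let $\kappa$ be the smallest positive probability of a trajectory under $P^*$.*

1. *Without bidirected edges, $\varepsilon^*(\delta)\ge\delta\kappa^2/(Lm)$.*
2. *If the bidirected graph is a disjoint union of cliques, $\varepsilon^*(\delta)\ge\delta\kappa^2/(L^2(m+3)!)$.*
3. *If in addition $P^*$ has margin $\rho$, then $\varepsilon^*(\delta)\ge\delta\rho^3/(2L^2m)$.*
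4. *If every token has all earlier tokens as parents and $P^*$ is strictly positive, then $\varepsilon^*(\delta)\ge\delta\kappa(\kappa/2)^L$ for any bidirected graph.*
5. *For any diagram, if the probabilities have common denominator $\Lambda$, then $\varepsilon^*(\delta)\ge(\delta/\Lambda)^{2^{2^{O(L)}}}$.* □

The proof is in Apps. A.2 and A.3. Parts 1–4 give the rate $n^{-1/2}$. Part 5 gives only $n^{-\gamma}$ with $\gamma=2^{-2^{O(L)}}$, and the next theorem shows that an exponent this small is unavoidable. By part 4, such examples need missing directed edges when the law is positive. These are exactly the restrictions that a causal attention mask enforces.

**Lower bounds.**

**Theorem 8 (Overlapping confounding).** *Let $K=2^k\ge8$. There are two instances on at most $2k+4$ tokens, with at most three values per token, whose only bidirected edges are $A\leftrightarrow B\leftrightarrow C$. In both, the probabilities have a common denominator $O(K^2)$ and are all of order $K^{-2}$, and*

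$$n^*(\delta)\ge0.9\,\delta^{-2^{K-2}}\qquad\text{for all }0<\delta<1/4 .$$

*In the first instance, $\mathcal I=\{1/2\}$. In the second, $\max\mathcal I=1/2$ and every law within total variation $c/K^2$ of $P^*$ is compatible, for an absolute constant $c>0$.* □

**Theorem 9 (One confounded pair).** *Let $K=2^k\ge2$. There is an instance on $2k+7$ tokens, with at most ten values per token, one bidirected edge and a common denominator $O(K^2)$, for which $n^*(\delta)\ge2^K$ whenever $0<\delta<1/10$.* □

The proofs are in Apps. A.4 and A.5.

**Paired training.** CaLM is trained on pairs of games that share personas. Pairing supplies missing directed edges even if nothing is masked within a game.

**Proposition 10 (Paired games).** *Let $K=2^k\ge8$. There is an instance consisting of two games of $2k+4$ tokens each, with at most three values per token and a common denominator $O(K^2)$. Every token has all earlier tokens of its own game as parents, and the games share two independent personas. The sharp interval is $\{1/2\}$, and $n^*(\delta)\ge0.9\,\delta^{-2^{K-2}}$ for $0<\delta<1/4$. The bound remains true if the games are known to be independent and identically distributed given the personas.* □

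The proof is in App. A.6. The law in this instance has zeros.

## 4 Hard Instances

### 4.1 Design

We construct the first instance of Thm. 8. The profiles $X,Y\in\{0,\dots,K-1\}$ are unconfounded and each is written with $k$ binary tokens. Example 1 is the case $K=16$, with each profile read as one token. The remaining edges are

$$X,Y\to B,\qquad X,B\to A,\qquad Y,B\to C,\qquad A\leftrightarrow B\leftrightarrow C .$$

Write $A(x,b)$ and $C(y,b)$ for the responses, and set

$$p_x(\alpha)=P(A(x,1)=\alpha),\qquad q_y=P(C(y,1)=1).$$

The query is $P(C_{B=1}=1\mid Y=0)=q_0$. The responses of $A$, the responses of $C$ and the profiles are mutually independent. Every compatible SCM therefore satisfies

$$P(B=1,A=\alpha,C=\gamma\mid x,y)\le p_x(\alpha)\,P(C(y,1)=\gamma). \tag{2}$$

We call a prescribed value $t$ of the left side a *demand* $(y,\gamma,t)$ made by $(x,\alpha)$. Let $N=K-1$. The demands are as follows.

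| Profile | $\alpha=0$ | $\alpha=1$ | $\alpha=2$ |
|---|---|---|---|
| $x=i<N$ | $(i,0,\frac1{16})$ | $(i,1,\frac1{16})$ | $(i+1,0,\frac38)$ |
| $x=N$ | $(N,0,\frac1{16})$ | $(N,1,\frac1{16})$ | $(N,1,\frac38)$ |

Under $P^*$ the profiles are independent and uniform. Given the profiles, every cell with $B=1$ and no demand has probability $\eta=10^{-3}$. The remaining probability goes to $B=0$. There, $(A,C)$ follows the product $\pi_0$ of the laws $(0.98,0.01,0.01)$ and $(0.99,0.01)$.

### 4.2 A Chain of Squarings

The three probabilities $p_i(\alpha)$ sum to one. For $i<N$, Eq. 2 therefore gives

$$\frac1{16(1-q_i)}+\frac1{16q_i}+\frac3{8(1-q_{i+1})}\le1 .$$

With $u_i=1-2q_i$, this implies $u_i^2<3/4$ and

$$u_{i+1}\ge\varphi(u_i),\qquad \varphi(u)=\frac{u^2}{3-4u^2}. \tag{3}$$

The last row of the table gives $-u_N\ge\varphi(u_N)\ge0$. Working backward through Eq. 3 forces every $u_i$ to vanish, so $q_0=1/2$.

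A model can instead start from $u_0\ne0$ and meet Eq. 3 with equality. Its discrepancy is squared at each step, and only the final remainder appears in the observations. The $k$ profile tokens index $2^k$ steps, which accounts for the three exponentials.

### 4.3 Conditioning on a Completed Trajectory

The failure also affects queries that condition on the whole factual trajectory. Let $\mathbf z$ be $(X,Y,B,A,C)=(1,0,0,0,0)$. The profile pair $(1,0)$ carries no demand, so $\mathbf z$ has conditional probability $0.994\cdot0.98\cdot0.99>0.96$ given that pair. Hence $P(C_{B=1}=1\mid\mathbf Z=\mathbf z)$ is within $0.04$ of $q_0$ in any compatible SCM with this conditional table.

The sharp interval for this query lies in $[0.46,0.54]$. The two alternative models of Example 1 keep the table for this pair unchanged. Under the conditions of that example, a valid certificate therefore contains $[0.29,0.71]$ with probability at least $0.89$.

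## 5 Conclusion

For a fixed vocabulary and distributions of bounded precision, the bidirected graph determines the worst-case cost of counterfactual coverage. Confounding within disjoint cliques adds one exponential, which a margin removes. Overlapping confounding adds two exponentials, with or without a margin. Sharp population bounds can therefore rest on features of the distribution that no realistic sample or training loss resolves.

**Limitations.** The lower bounds use finely tuned distributions and do not describe typical ones. They require validity over all compatible SCMs, so parametric or finite-precision assumptions on the true mechanisms can avoid them. The instances of Thm. 9 and Prop. 10 have zeros. The upper bounds assume a correct diagram and exact global optimization, and we do not determine the constants in the top exponents.

# Appendix

## A Proofs

We repeatedly use the following inequality, for two laws under which an event $E$ has positive probability:

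$$|P(F\mid E)-P'(F\mid E)|\le D_{\rm TV}(P,P')/P'(E). \tag{4}$$

To prove it, compare the two expectations of $\mathbf 1_E(\mathbf 1_F-P(F\mid E))$, a function whose range has length at most one.

### A.1 Data and Tolerance

*Proof of Proposition 4.* Let $P$ be the true law. Hoeffding's inequality and a union bound over sets of trajectories give

$$\Pr\big(D_{\rm TV}(\widehat P_n,P)>\epsilon_n\big)\le2^me^{-2n\epsilon_n^2}<0.05 .$$

Outside this event the true SCM is feasible in Eq. 1, which proves validity. If $P=P^*$, every feasible model is then within $2\epsilon_n$ of $P^*$. So $\widehat{\mathcal I}_n\subseteq\mathcal I^\delta$ once $2\epsilon_n<\varepsilon^*(\delta)$. This holds for every $n>2(m+3)/\varepsilon^*(\delta)^2$, which gives the upper bound.

Conversely, take a valid, $\delta$-sharp certificate and a model $\mathcal M$ with $P^{\mathcal M}(Q)\notin\mathcal I^\delta$. The event $\widehat{\mathcal I}\subseteq\mathcal I^\delta$ has probability at least $0.95$ under $P^*$ and at most $0.05$ under $\mathcal M$. The two $n$-sample laws are within total variation $nD_{\rm TV}(P^{\mathcal M},P^*)$, so this quantity is at least $0.9$. Take the infimum over $\mathcal M$. If there is no such model, the bound follows from $n\ge1$. □

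### A.2 Repairing an Approximate Simulator

*Proof of Theorem 7, parts 1–4.* Let $\mathcal M$ be compatible, and suppose $\varepsilon=D_{\rm TV}(P^{\mathcal M},P^*)$ is positive and at most the claimed bound. In particular, $\varepsilon<\kappa$.

We construct a compatible SCM that induces $P^*$ and whose response functions agree with those of $\mathcal M$ except with probability $\Delta$. By Eq. 4, the two query values then differ by at most $\Delta/\kappa$. It suffices to show $\Delta\le\delta\kappa$.

**Factorization.** In parts 1–3, an SCM amounts to an arbitrary law $\mu_D$ on the response functions of each clique $D$, independently across cliques. Let $h_D(z_{\le j})$ be the $\mu_D$-probability that the response of every $Z_i\in D$ with $i\le j$ maps its parent values in $z$ to $z_i$. Then $P^{\mathcal M}(z_{\le j})=\prod_Dh_D(z_{\le j})$. Taking successive ratios gives, whenever $P^{\mathcal M}(z)>0$,

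$$h_D(z)=\prod_{Z_j\in D}P^{\mathcal M}(z_j\mid z_{<j}), \tag{5}$$

as in Tian and Pearl (2002).

Let $\mu_D^*$ and $h_D^*$ belong to an SCM inducing $P^*$. By Eqs. 4 and 5,

$$|h_D(z)-h_D^*(z)|\le L\varepsilon/\kappa\qquad\text{for }z\in\operatorname{supp}P^*. \tag{6}$$

It is enough to change each $\mu_D$ so that $h_D=h_D^*$ on this support. The resulting law agrees with $P^*$ on a set of full $P^*$-mass, and therefore equals $P^*$.

**Part 1.** Fix a token and one of the at most $m$ parent values that occur in the support. By Eq. 4, the law of the response at this value is within $\varepsilon/\kappa$ of the required conditional law. Replace that response through a maximal coupling. Doing so for all tokens and parent values gives $\Delta\le Lm\varepsilon/\kappa$.

**Part 2.** The conditions on $\mu_D$, including normalization, have the form $M\mu=M\mu_D^*$. Here $M$ is a 0/1 matrix with $R\le m+1$ rows. Put $y=\mu_D^*-\mu_D$ and $r=My$. By Eq. 6, $\|r\|_1\le mL\varepsilon/\kappa$.

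Every vector in the kernel of a matrix is a sum of support-minimal kernel vectors whose nonzero entries agree with it in sign (Rockafellar, 1969). Apply this to $(y,r)$ and the matrix $[M,-I]$. Discard the summands whose $r$-part is zero, and let $y'$ be the sum of the remaining $y$-parts. Then $My'=r$, and each coordinate of $y'$ lies between $0$ and the corresponding coordinate of $y$. Thus $\mu_D+y'$ is a probability law satisfying the conditions.

A support-minimal vector has at most $R+1$ nonzero entries. By Cramer's rule, they are proportional to nonzero integers of magnitude at most $R!$. In each retained summand, the $\ell_1$-norm of the $y$-part is therefore at most $(R+1)!$ times that of the $r$-part. The $r$-parts agree in sign, so $\|y'\|_1\le(m+2)!\,\|r\|_1$. Summing over cliques gives $\Delta\le L^2(m+3)!\,\varepsilon/\kappa$.

**Part 3.** Now $P^*$ is positive and $\kappa\ge\rho$. Fix $D$. Let $P^D$ be the law obtained from $\mu_D$ and the laws $\mu_{D'}^*$ for $D'\ne D$. By Eq. 6, $D_{\rm TV}(P^D,P^*)\le mL\varepsilon/\rho$. Set

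$$\lambda=\frac{\rho^2}{2mL\varepsilon},\qquad P^+=P^*+\lambda(P^*-P^D).$$

This is a positive law within $\rho/2$ of $P^*$. The segment from $P^*$ to $P^D$ consists of compatible laws, obtained by mixing $\mu_D^*$ with $\mu_D$. A polynomial that vanishes on this segment vanishes on its whole line. The margin condition thus provides an SCM inducing $P^+$. Let $\mu_D^+$ be its response law on $D$.

Put $h^+=(1+\lambda)h_D^*-\lambda h_D$. Then

$$P^+(z_{\le j})=h^+(z_{\le j})\prod_{D'\ne D}h_{D'}^*(z_{\le j}).$$

The factor $h^+$ changes only at tokens of $D$, and the other factors change only outside $D$. So Eq. 5 telescopes and shows that $\mu_D^+$ has factor $h^+$.

The mixture $(\lambda\mu_D+\mu_D^+)/(1+\lambda)$ consequently has factor $h_D^*$. It is within $1/\lambda$ of $\mu_D$. Summing over cliques gives $\Delta\le2L^2m\varepsilon/\rho^2$.

**Part 4.** We repair the tokens in order. Suppose the current law $P$ agrees with $P^*$ on $Z_{<j}$ and is within $\varepsilon_j$ of it, where $\varepsilon_1=\varepsilon$. Put $\lambda_j=\varepsilon_j/\kappa$. Since $P(z_{\le j})\le(1+\lambda_j)P^*(z_{\le j})$, the expression

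$$\big[P^*(z_j\mid z_{<j})-(1-\lambda_j)P(z_j\mid z_{<j})\big]/\lambda_j$$

is a probability kernel. With probability $\lambda_j$, decided by a private coin, let $Z_j$ use a fresh draw from this kernel in place of its mechanism. This is allowed because all of $Z_{<j}$ are parents.

The new law agrees with $P^*$ on $Z_{\le j}$ and is within $\varepsilon_{j+1}=\varepsilon_j(1+1/\kappa)$ of it. Hence $\Delta\le\sum_j\lambda_j\le\varepsilon(2/\kappa)^L\le\delta\kappa$. The same estimate shows that every $\lambda_j$ is below one. □

### A.3 Arbitrary Diagrams

We use Theorem 1 of Jeronimo et al. (2013). Let $T\subseteq\mathbb R^v$, with $v\ge2$, be defined by $s$ polynomial equations and weak inequalities. Suppose these polynomials and a polynomial $g$ have integer coefficients of magnitude at most $J$, and degrees at most an even integer $e$. If the minimum of $g$ on a compact connected component of $T$ is nonzero, its magnitude is at least

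$$\big(2^{4-v/2}\max\{J,2v+2s\}\,e^v\big)^{-v2^ve^v}. \tag{7}$$

*Proof of Theorem 7, part 5.* Let $F$ be the joint event consisting of the query event and the evidence. The vector $\big((P^{\mathcal M}(z))_z,P^{\mathcal M}(F)\big)$ lies in an affine space of dimension $m$. Holding the other roots' laws fixed, it is an average over the values of any one root. By Carathéodory's theorem, that root can be restricted to $m+1$ values without changing the vector. Apply this to each of the $r\le2^L$ roots in turn.

Fix the mechanisms on these finite domains. The probabilities $P(z)$, $P(F)$ and $P(\mathbf e)$ are then polynomials in the $v=r(m+1)$ root probabilities. They have degree at most $r$, coefficients in $\{0,1\}$, and at most $(m+1)^r$ terms.

Let $b=\lceil1/\delta\rceil$, and choose an integer $a$ with $\max\mathcal I<a/b\le\max\mathcal I+\delta$. Let $T$ be the product of the probability simplices, intersected with $\{bP(F)-aP(\mathbf e)\ge0\}$. It is compact and contains every parameter whose query value exceeds $\max\mathcal I+\delta$. Define

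$$g=\sum_z\big(\Lambda P(z)-\Lambda P^*(z)\big)^2 .$$

This integer polynomial has no zero on $T$. A zero would give an SCM that induces $P^*$ and has query value at least $a/b$.

Apply Eq. 7 with $e=2r$. The quantities $v$, $s$ and $e$ are $2^{O(L)}$, and $\log J\le O(\log(\Lambda/\delta))+2^{O(L)}$. It follows that $g\ge(\delta/\Lambda)^{2^{2^{O(L)}}}$ on $T$, uniformly over the choice of mechanisms.

Finally, $g\le4\Lambda^2D_{\rm TV}(P,P^*)^2$, which gives the claim for values above $\mathcal I^\delta$. For values below $\mathcal I^\delta$, apply the same argument to the complement of the query event. □

### A.4 Overlapping Confounding

*Proof of Theorem 8, first instance.* Sec. 4.2 shows that every compatible SCM inducing $P^*$ has $q_0=1/2$. We now construct $P^*$ and the nearby models.

**Realizing a table.** Suppose $p_x$ and $q_y$ satisfy Eq. 2 for a proposed table. Draw all responses $A(x,b)$ and $C(y,b)$ independently. Use $p_x$ and $q_y$ when $b=1$, and the marginals of $\pi_0$ when $b=0$. Store the responses of $A$ in one root and those of $C$ in the other.

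The token $B$ sees both roots. Given $(x,y)$, $A(x,1)=\alpha$ and $C(y,1)=\gamma$, let it equal $1$ with probability equal to the ratio of the two sides of Eq. 2. This produces the proposed cells with $B=1$. The choice is independent of the responses at $b=0$, so those still follow $\pi_0$.

**The models.** For $|\theta|\le1/4$, put $u_0=-2\theta$ and $u_{i+1}=\varphi(u_i)$ for $i\le N-2$. Put $u_N=0$. With $q_i=(1-u_i)/2$, define

$$p_i(0)=\frac1{16(1-q_i)},\qquad p_i(1)=\frac1{16q_i},\qquad p_i(2)=1-\frac1{4(1-u_i^2)}. \tag{8}$$

We have $\varphi(u)\le u^2/2$ for $|u|\le1/2$, so $|u_i|\le2|\theta|^{2^i}$. Every product on the right of Eq. 2 is at least $1/48>\eta$.

Every demand is met with equality, except the one made by $(N-1,2)$. Its shortfall is

$$\frac38-\frac{p_{N-1}(2)}2=\frac{u_{N-1}^2}{8(1-u_{N-1}^2)}\le|\theta|^{2^N}.$$

Lower that cell by the shortfall and move the difference to $B=0$. The realized SCM $\mathcal M_\theta$ satisfies

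$$P^{\mathcal M_\theta}(Q)=\tfrac12+\theta,\qquad D_{\rm TV}(P^{\mathcal M_\theta},P^*)\le|\theta|^{2^N}. \tag{9}$$

In particular, $\mathcal M_0$ induces $P^*$. Letting $\theta$ decrease to $\delta$ gives $\varepsilon^*(\delta)\le\delta^{2^N}$, and Prop. 4 applies. The conditional tables contain only finitely many distinct positive rationals as $K$ varies. This gives the claims about probabilities and denominators. □

**The numbers in Example 1.** Take $N=15$ and $\theta=\pm1/4$. The distance in Eq. 9 is at most $2^{-65536}<10^{-19700}$. With $n\le10^{19000}$, a valid certificate contains each of $1/4$ and $3/4$ with $P^*$-probability at least $0.95-10^{-700}$.

All trajectory probabilities in these models exceed $0.49\cdot10^{-4}/256>10^{-7}$. The excess next-token loss is the Kullback–Leibler divergence from $P^*$. It is at most the chi-squared divergence, and hence at most $4\cdot10^7D_{\rm TV}^2<10^{-39000}$.

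*Proof of Theorem 8, second instance.* We add a second family of solutions that satisfies every constraint strictly but has a small query value.

**The law.** Set $N=K-2$. Add an unconfounded fair bit $S$ as a parent of $B$, and let $B$ take values in $\{0,1,2\}$. Include all forward edges among the tokens of $X$, $Y$ and $S$. Call a value of $(x,y,s)$ a *block*. Blocks are uniform under $P^*$.

Profiles $x<N$ make the same demands as in the first row of the table in Sec. 4.1. Profile $N$ makes none. For $\alpha=0,1,2$, profile $N+1$ makes the respective demands

$$(N,1,\tfrac16),\qquad(N,1,\tfrac16),\qquad(0,0,\tfrac1{12}).$$

Except in the two *special* blocks $(N,N,s)$, all other cells with $B\ne0$ have conditional probability $\eta$.

For the special blocks, write $W=\mathbf 1\{A\ne0\}$, $t_0=4/5$ and $t_1=7/10$. In block $(N,N,s)$, prescribe

$$P(B=1,C=s)=P(B=2,W=s)=t_s/2,$$
$$P(B=1,C\ne s)=P(B=2,W\ne s)=\eta .$$

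Given $(B=1,C)$, let $A$ be uniform. Given $(B=2,W)$, let $(A,C)$ be uniform over its possible values. In every block, the remaining probability goes to $B=0$ with outcomes distributed as $\pi_0$.

**The upper endpoint is at most $1/2$.** Take any compatible SCM inducing this law. Let $w=\mathbf 1\{A(N,2)\ne0\}$ and $\omega=P(w=1)$, and define the event

$$T_s=\{w=s\}\cup\{C(N,1)=s\}.$$

The special blocks imply $P(T_s)\ge t_s$. Independence of the two responses gives

$$\omega q_N\le\tfrac15,\qquad(1-\omega)(1-q_N)\le\tfrac3{10}.$$

Multiply these by $1-q_N$ and $q_N$, respectively, and add. The result is $(5q_N-2)(2q_N-1)\ge0$.

If $q_N\ge1/2$, then $u_N\le0$, and Eq. 3 forces $q_0=1/2$. Otherwise $q_N\le2/5$. The demands of profile $N+1$ imply

$$\frac1{3q_N}+\frac1{12(1-q_0)}\le1,$$

so $q_0\le1/2$ in this case as well.

**Realizing the tables.** Again draw all responses independently, using $\pi_0$ at $b=0$. Give $A(N,2)$ the law $(1-\omega,\omega/2,\omega/2)$. Make $A(N,1)$ and all other responses at $b=2$ uniform. The values of $\omega$ used below lie in $[2/5,3/5]$.

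In an ordinary block, first select $B=1$ as before. This uses less than half the probability and is independent of the responses at $b=2$. Each joint value of those responses has probability at least $1/10$. We can therefore select mass $\eta$ for each cell with $B=2$ from the remainder.

In a special block, let the choice of $B$ depend only on $w$, $C(N,1)$ and independent randomness. The table is realizable if

$$P(w=s)\ge t_s/2,\quad P(C(N,1)=s)\ge t_s/2,\quad t_s\le P(T_s)\le1-2\eta. \tag{10}$$

Indeed, these inequalities let us choose disjoint parts of $\{w=s\}$ and $\{C(N,1)=s\}$, each of mass $t_s/2$. The two masses $\eta$ are taken from the complement of $T_s$. The remaining coordinates have the prescribed uniform laws.

**The nearby models.** For $0\le\theta\le1/4$, define $q_0,\dots,q_N$ and $p_0,\dots,p_{N-1}$ as in the first instance. Set $\omega=2/5$ and $q_{N+1}=1/2$, and let $p_{N+1}$ be uniform. Eq. 10 holds. The demands of profile $N+1$ hold because $q_N=1/2$ and $q_0\le3/4$.

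Only the demand of $(N-1,2)$ falls short, so Eq. 9 holds again. The case $\theta=0$ shows that $\max\mathcal I=1/2$, and Prop. 4 gives the sample bound.

**A strictly feasible model.** Take $q_0=1/5$, $q_y=3/8$ for $y\ge1$, and $\omega=21/40$. Every inequality in Eq. 10 is strict. In particular,

$$\omega q_N=\tfrac{63}{320}<\tfrac15,\qquad(1-\omega)(1-q_N)=\tfrac{95}{320}<\tfrac3{10}.$$

For a profile $x$ that makes demands, sum $t/P(C(y,1)=\gamma)$ over its three demands. The sum is $317/320$ for $x=0$, $13/15$ for $0<x<N$, and $143/144$ for $x=N+1$. Each is below one. Choosing $p_x$ proportional to the three summands therefore meets every demand strictly. All products in Eq. 2 exceed $1/100>\eta$.

**The neighborhood.** Keep these response laws and fix a block. The tables obtainable by choosing a rule for $B$ form a convex set $\mathcal T$. Let $\tau^*$ be the table of $P^*$, and let $\tau^0$ be the table obtained by choosing $B$ uniformly.

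Any two cells with different values of $B$ are simultaneously consistent with the responses with positive probability. Starting from $\tau^0$, we can thus move a little mass in either direction between them. These moves span all directions of total mass zero, so $\tau^0$ is interior to $\mathcal T$.

The table $\tau^*+\lambda(\tau^*-\tau^0)$ still has law $\pi_0$ given $B=0$. In a special block it also keeps the uniformity conditions. Since all inequalities used above are strict, the same constructions realize this table for small $\lambda>0$. Hence $\tau^*$ lies strictly between an interior point and another point of $\mathcal T$, and is itself interior.

Only finitely many pairs $(\mathcal T,\tau^*)$ occur as $K$ varies. So each $\mathcal T$ contains a ball around $\tau^*$ of a common radius $c_0\in(0,1)$.

Each block has probability $1/(2K^2)$. By Eq. 4, a law within $c_0/(4K^2)$ of $P^*$ has all its conditional tables in these balls. Its marginal on $(X,Y,S)$ is realized through the forward edges. Such a law is therefore compatible. The claims about probabilities and denominators follow as in the first instance. □

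### A.5 One Confounded Pair

*Proof of Theorem 9.* The construction halves a hidden discrepancy at each step. Random pads keep the intermediate discrepancies out of the observations.

**The diagram.** Let $N=K-1$. There are three independent, uniform, unconfounded inputs:

- a test index $S$, written with $k+2$ binary tokens;
- a probe $J=(i,h)\in\{0,\dots,N\}\times\{0,1\}$, written with $k+1$ binary tokens;
- a token $R\in\mathbb Z_3$.

The other tokens are $B$, with ten values, and $A,F\in\mathbb Z_3$. The edges are $S\to B$, $J\to A$, $A\to F$, $R\to F$ and $B\leftrightarrow A$. For any compatible SCM, define $V_i=A(i,1)-A(i,0)\in\mathbb Z_3$.

**The law.** In each test, $B$ is either blank or makes a claim about the $V_i$. For $i<N$ and $\alpha\in\{1,2\}$, the tests are as follows.

| Test | Claims and their probabilities |
|---|---|
| AND$(i,\alpha)$ | "$V_i=\alpha$ and $V_{i+1}=0$" with probability $1/9$ |
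| OR$(i,\alpha)$ | "$V_i=\alpha$" or "$V_{i+1}=0$", each with probability $5/18$ |
| END$(\alpha)$ | "$V_N=\alpha$" with probability $1/3$ |

There are $4N+2\le4K$ tests. Unused values of $S$ repeat the first one. For each index it mentions, a claim also reports an independent uniform pad in $\mathbb Z_3$. Ten values of $B$ thus suffice.

If $J=(i,h)$ and $B$ claims $V_i=\beta$ with pad $\xi$, then $A=\xi+h\beta$. Otherwise $A$ is uniform given $(S,J,B)$. Finally, $F=A-R$. This defines $P^*$, with common denominator $O(K^2)$. The query is

$$P\big(F_{J=(0,1)}=0\mid J=(0,0),\,F=0\big).$$

**The upper endpoint is at most $1/3$.** Take any compatible SCM inducing $P^*$. The token $F$ is unconfounded and all its parent values occur, so its mechanism is almost surely $A-R$. Since $R$ is uniform and independent of the responses, the query equals $P(V_0=0)$.

The responses are independent of $(S,J)$, and the response of $B$ does not depend on $J$. A claim about $V_i$ must therefore predict both $A(i,0)$ and $A(i,1)$ correctly, almost surely. So every claim made is true.

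Adding the resulting bounds on an intersection and a union gives

$$P(V_i=\alpha)+P(V_{i+1}=0)\ge\tfrac19+\tfrac59=\tfrac23 .$$

Put $e_i=P(V_i=0)-1/3$. Summing over $\alpha\in\{1,2\}$ gives $e_i\le2e_{i+1}$. The END tests give $e_N\le0$. Hence $e_0\le0$.

**The models.** Take $e_0\in\{0,1/10\}$ and $e_i=2^{-i}e_0$. Let $(V_i)$ be a Markov chain in which $(V_i,V_{i+1})$ has the joint law

$$\frac19\begin{pmatrix}1&1&1\\1&1&1\\1&1&1\end{pmatrix}+\frac{e_i}4\begin{pmatrix}2&1&1\\0&-1&-1\\0&-1&-1\end{pmatrix}.$$

The marginals are consistent, with $V_i$ having law $(\frac13+e_i,\frac13-\frac{e_i}2,\frac13-\frac{e_i}2)$. Each AND event has probability $1/9$. Each OR event has probability $5/9$, and each of its two constituent events has probability greater than $5/18$.

So $B$ can make true claims with the required probabilities, using only $(V_i)$ and independent randomness. In an END test, let it claim $V_N=\alpha$ whenever that is true.

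Draw independent uniform pads $\xi_i$, set $A(i,h)=\xi_i+hV_i$, and let $B$ report the pads of the indices it mentions. An unreported pad makes $A$ uniform and independent of $B$. The law thus has the prescribed form, except that the END probabilities are $1/3-e_N/2$.

The choice $e_0=0$ induces $P^*$. The choice $e_0=1/10$ has query value $1/3+1/10$ and is within total variation $2^{-N}/20$ of $P^*$. Prop. 4 gives $n^*(\delta)\ge18\cdot2^N\ge2^K$. □

### A.6 Paired Games

*Proof of Proposition 10.* A game has tokens $(T,X,Y,B,A,C)$ in this order, with all forward edges. The binary token $T$ is unconfounded. In both games, $X$ and $A$ see a root $U_1$, $Y$ and $C$ see a root $U_2$, and $B$ sees both.

Start from the model $\mathcal M_\theta$ for the first instance of Thm. 8. Store its profile $X$, its responses of $A$ and the randomness used by $B$ in $U_1$. Store its profile $Y$ and its responses of $C$ in $U_2$.

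Each game draws its own fair bit $T$. If $T=0$, it outputs $(X,0,B,A,0)$. If $T=1$, it outputs $(0,Y,B,0,C)$. A displayed response is evaluated at the value of that game's $B$ token.

The games are independent and identically distributed given the roots. Their joint law is a fixed randomized function of the law of $\mathcal M_\theta$, so the distance bound in Eq. 9 persists. Let $P^*$ now be the paired law for $\theta=0$. With superscripts indexing games, the query is

$$P\big(C^2_{B^2=1,\,A^2=0}=1\mid T^2=1,\,Y^2=0\big).$$

It equals $1/2+\theta$ in the constructed models.

Now take any compatible SCM inducing $P^*$, and condition on $T^1=0$ and $T^2=1$. Almost surely $Y^1=0$, $X^2=0$, $A^2=0$ and $B^1=B^2$.

Let $a$ be the response of $A^1$ to the parent values $(0,X^1,0,1)$. Let $c$ be the response of $C^2$ to $(1,0,Y^2,1,0)$. Then $(X^1,a)$ is a function of $U_1$, and $(Y^2,c)$ is almost surely a function of $U_2$. The two pairs are independent.

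Eq. 2 therefore holds for $(X^1,Y^2,B^1,A^1,C^2)$, with $p_x(\alpha)=P(a=\alpha\mid X^1=x)$ and $q_y=P(c=1\mid Y^2=y)$. These five variables have the law of Sec. 4.1, and the query equals $q_0$. Sec. 4.2 gives $q_0=1/2$, and Prop. 4 completes the proof. The lower bound uses only the constructed models, so it persists under the stated restriction on the games. □

### A.7 The Trichotomy

*Proof of Theorem 6.* We have $m\le d^L$ and $\kappa\ge d^{-2L}$. Prop. 4 and parts 1, 2, 3 and 5 of Thm. 7 give all the upper bounds.

For the singly exponential lower bounds, use $L$ fair bits with all forward edges, placing $H$ among the first $L-1$. Every law is compatible, so the uniform law has margin $2^{-L}$. The probability of $Z_L=1$ under $do(Z_{<L}=0)$ is identified as $1/2$. Changing it to $3/4$ moves the law by $2^{-L-1}$, so Prop. 4 gives $n^*(\delta)\ge2^L$.

For the other lower bounds, place the confounded pair of Thm. 9 on an edge of $H$, or the path of the second instance of Thm. 8 on an induced path of $H$. Choose $k$ as large as possible, so that $K\ge2^{L/2-O(1)}$. The unused vertices of $H$ and any remaining tokens become fair bits, placed last with all earlier tokens as parents.

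These extra tokens are not ancestors of the original ones, and each original bidirected edge lies in a maximal clique. For the path, $A$ and $C$ still share no root because they are nonadjacent. Both the endpoint arguments and the constructed models therefore carry over.

The extra tokens can realize any conditional law, so the path instance keeps a margin of order $2^{-L}$. All denominators are $O(2^L)$. For large $L$, the hypotheses of the theorem hold, and Thms. 8 and 9 give the remaining entries. □

## B Background and Related Work

**Sharp bounds and their consistency.** Zhang et al. (2022) and Duarte et al. (2024) express discrete counterfactual bounds as polynomial programs. Xia et al. (2023) and Anonymous (2026) transfer this representation to neural models. The closest earlier result is Proposition 7 of Anonymous (2026), which proves consistency of the program underlying Eq. 1. Our theorems determine its worst-case speed and show that no valid procedure can move to a lower level of the trichotomy. Tan et al. (2024) prove consistency results for continuous variables under Lipschitz regularization. Rahman et al. (2026) optimize over confidence sets of laws to decide whether more data could resolve a decision.

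**Instability.** Schulman and Srivastava (2016) exhibit badly conditioned identification formulas. Bellot (2026a) studies instability driven by poor overlap and by the choice of estimator. Voronin (2025) shows that linear-program bounds with estimated coefficients admit pointwise root-$n$ estimation, but not uniformly consistent estimation without further conditions. Thm. 8 concerns a fixed, strictly positive law. There, independence of two confounders makes the rate of valid intervals an arbitrarily small power of $n$ as the instance grows. We know of no earlier matching sample bounds for general discrete diagrams.

**Computational structure.** Bellot (2026b) studies when causal bounds are linear programs. Boushehrian et al. (2026) prove exponential lower bounds on the size of analytic instrumental-variable bounds. Van der Zander et al. (2023) study the complexity of satisfiability in causal languages. These results concern formulas and computation. Our lower bounds hold with unlimited computation, and the inequalities of Sec. 4.2 are convex.

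**Origins of the tools.** Prop. 4 is a standard modulus-of-continuity argument in the style of Donoho and Liu (1991). Part 2 of Thm. 7 is a quantitative form of Hoffman's (1952) error bound. The reduction of root cardinalities follows Rosset et al. (2018). Repeated squaring is a classical source of poor error bounds (Sturm, 2000; Jeronimo et al., 2013, Example 13), and marginal constraints are known to encode arbitrary linear systems (De Loera and Onn, 2006). The pads in App. A.5 are ordinary additive secret sharing, and the three-variable core of Sec. 4.1 is a diagram from Evans (2016). What is new here is the realization of these chains in observational laws, including positive and interior ones, and the resulting classification.
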